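\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmp}{\mathcal{M}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\minimize}[1]{\underset{#1}{\text{minimize}}~}

\begin{document}

\title[Model selection via hidden submodularity]{Model selection from few samples via hidden submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse model selection can be solved exactly when its convex quadratic loss is submodular, however badly conditioned that loss is. Losses built from data, however, are rarely submodular. In this paper, we show that it is enough for the unknown \emph{population} loss to be submodular, or more generally for the covariance of the features to lie within a constant spectral factor of a rescaled diagonally dominant matrix. For every such Gaussian design with $n$ features, a polynomial-time algorithm estimates any $k$-sparse model at the rate of best subset selection from $O(k^2\log^2k\log n)$ samples. Neither the sample size nor the error depends on the condition number, and the exponent of $k$ matches a known low-degree barrier. For submodular covariances and nonnegative models, the method also solves the empirical problem with a monotone submodular penalty to near optimality. The main tool is a multiscale frame of sparse vectors, which we construct for every positive definite diagonally dominant matrix after a small diagonal shift. Finally, we show that exact solutions are out of reach: one arbitrarily small entry of the wrong sign makes the problem NP-hard.
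\end{abstract}

\maketitle

\section{Introduction}

Suppose we observe $m$ samples of $n$ features, collected in $A\in\R^{m\times n}$, together with responses $b\in\R^m$. A linear model that fits these data and has a simple support is found by solving:
\begin{align}
\minimize{x}\ \ell(x):=\frac1m\|Ax-b\|_2^2+g(\supp x), \tag{P}\label{eq:P}
\end{align}
where the set function $g$ prices the support. When $g$ is a multiple of the cardinality, \eqref{eq:P} is best subset selection. It estimates a $k$-sparse model in noise of variance $\sigma^2$ with squared prediction error $O(\sigma^2k\log n/m)$, whatever the correlations among the features, and this rate is minimax optimal when $k\le n^{0.99}$ \cite{RWY}.

Problem \eqref{eq:P} is NP-hard \cite{Nat}. Its standard efficient substitutes, including the Lasso \cite{BRT} and methods based on approximate submodularity \cite{EKDN,EJ}, have guarantees that degrade with a restricted condition number of $Q=A^TA/m$. For worst-case inputs there is now conditional evidence that this dependence is unavoidable \cite{LMW}.

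Bunton and Tabuada \cite{BT} proposed to replace conditioning by submodularity. If the off-diagonal entries of $Q$ are nonpositive and $g$ is monotone and submodular, they solve \eqref{eq:P} over $\R^n_{\ge0}$ exactly in polynomial time; see also \cite{AG,HGP}. They allow some positive entries through a lift to $2n$ variables, but they point out that data will seldom have the required signs. Indeed, even for independent features, about half of the entries of $Q$ are positive, and the lifted loss is not convex when $m\ll n^2$. The approach therefore does not reach the regime $m\ll n$, in which model selection is needed most.

In this work we ask whether submodularity is still useful when it holds only for the population covariance $\Sigma=\mathbb{E}[Q]$, which we never see. The obvious repair is to move $Q$ to a nearby matrix with the right signs. This controls additive errors only, whereas a sparse combination of the features may have exponentially small variance. Such combinations may also be nested inside one another on many scales, of which pairwise correlations resolve only the first. We show that one can nevertheless compute a submodular loss that agrees with the empirical loss \emph{multiplicatively} on all sparse vectors, certify this agreement, and use it to select a model.

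The closest results are those of Kelner, Koehler, Meka and Rohatgi on ill-conditioned Gaussian designs. They treat precision matrices supported on a known graph of small treewidth, and covariances with $d$ nonzero entries per row in time roughly $d^k\mathrm{poly}(n)$ \cite{KKMR21}. They also treat covariances with few outlying eigenvalues \cite{KKMR23}, and covariances that a diagonal rescaling makes well-conditioned up to a low-rank term \cite{KKMR24}. Other results place a sign or dominance condition on the joint \emph{precision} matrix of the features and the response \cite{KKMM}, or require the support to be random \cite{CMS}. None of these covers the present class (see Section \ref{sec:examples}). To our knowledge, no polynomial-time method using $\mathrm{poly}(k,\log n)$ samples was known for it. A hidden Laplacian is recovered in \cite{JLMSST} from a matrix that approximates it in every direction, which a sample covariance of rank $m\ll n$ cannot do.

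Our contributions are the following:
\begin{enumerate}[label=(\roman*)]
\item We attain the rate of best subset selection in polynomial time from $O(k^2\log^2k\log n)$ samples, for every unknown covariance within a constant factor of one whose lift is convex (Theorem \ref{thm:main});
\item We solve \eqref{eq:P} to near optimality with a monotone submodular penalty, when only the population loss is submodular (Theorem \ref{thm:penalty});
\item We construct sparse multiscale frames for diagonally dominant matrices, and use them to recover a hidden submodular loss with a certificate (Theorems \ref{thm:surrogate} and \ref{thm:frame});
\item We observe that the exponent of $k$ is optimal under the low-degree conjecture used in \cite{KKMR24,BDT}, and we prove that a single positive entry makes exact minimization NP-hard (Section \ref{sec:limits}).
\end{enumerate}

\section{Submodular Quadratics and Their Lifts}

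Throughout, $\le$ and $|\cdot|$ act entrywise on vectors and matrices, $\circ$ is the entrywise product, and $\preceq$ is the semidefinite order. We write $\|x\|_P^2=x^TPx$ and $\|x\|_0=|\supp x|$, and we call $x$ \emph{$s$-sparse} if $\|x\|_0\le s$. The standard basis vectors are $e_j$, the all-ones vector is $\one$, and $n\ge2$. The letters $c,C$ denote positive constants, absolute unless we say otherwise.

For symmetric $P$, the function $x^TPx+r^Tx$ is submodular on $\R^n$ exactly when $P_{ij}\le0$ for all $i\ne j$. We then call $P$ \emph{submodular}. The starting point of this paper is the following result.

\begin{theorem}[Section 4 of \cite{BT}]\label{thm:BT}
Let $P\succ0$ be submodular, let $r\in\R^n$, and let $g:2^{[n]}\to\R$ be monotone and submodular. Then $x^TPx+r^Tx+g(\supp x)$ can be minimized over $\R^n_{\ge0}$ in polynomial time, given an oracle for $g$.
\end{theorem}

For any symmetric $P$, let $P^+$ contain its positive off-diagonal entries, let $P^-=P-P^+$, and define:
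\begin{align*}
\cmp(P)=P^--P^+.
\end{align*}
In words, $\cmp(P)$ keeps the diagonal of $P$ and replaces every other entry by $-|P_{ij}|$. Up to a sign change in $w$, the lift in Section 7 of \cite{BT} is the submodular quadratic form:
\begin{align}
\frac12\begin{bmatrix}z\\w\end{bmatrix}^T\begin{bmatrix}P^-&-P^+\\-P^+&P^-\end{bmatrix}\begin{bmatrix}z\\w\end{bmatrix}
=x^TPx+\bar x^T\cmp(P)\bar x,\qquad x=\frac{z-w}2,\quad \bar x=\frac{z+w}2. \label{eq:lift}
\end{align}
We call $P$ \emph{liftable} if $\cmp(P)\succeq0$. By \eqref{eq:kato} below, this holds exactly when \eqref{eq:lift} is convex. Positive semidefinite submodular matrices are liftable. So are \emph{diagonally dominant} matrices, meaning those with $\cmp(P)\one\ge0$, and their diagonal rescalings. Liftable matrices are also known as matrices of factor width at most two \cite{BCPT}.

We use three standard facts. First, if $\omega\in[-1,1]^n$ satisfies $\omega\circ x=|x|$, then comparing terms gives:
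\begin{align}
\omega\circ(Px)\ge\cmp(P)|x|,\qquad\text{and hence}\qquad x^TPx\ge|x|^T\cmp(P)|x|. \label{eq:kato}
\end{align}
Second, $\cmp(P+P')\ge\cmp(P)+\cmp(P')$. Together with \eqref{eq:kato}, this shows that the smallest eigenvalue of $\cmp(P)$ is superadditive in $P$, so liftable matrices form a convex cone. Third, a Neumann series gives \cite{BP}:
\begin{align}
\cmp(P)\succ0\quad\Longrightarrow\quad|P^{-1}|\le\cmp(P)^{-1}. \label{eq:inverse}
\end{align}
In particular, a positive definite submodular matrix has a nonnegative inverse.

\section{Problem Formulation}

We consider sparse regression with a random design, and we put all structural conditions on the population.

\begin{assumptions}
For integers $k,\kappa\ge1$ and a noise level $\sigma\ge0$:
\begin{enumerate}
\item The rows of $A$ are independent samples from $\mathcal{N}(0,\Sigma)$, with $\Sigma\succ0$;
\item We have $b=Ax^*+\xi$, where $x^*$ is $k$-sparse, and $\xi$ is independent of $A$ with i.i.d.\ centered Gaussian entries of variance at most $\sigma^2$;
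\item There is a liftable matrix $P_\Sigma$ with $P_\Sigma\preceq\Sigma\preceq\kappa P_\Sigma$.
\end{enumerate}
\end{assumptions}

Our algorithms receive $A$, $b$, $k$, $\kappa$ and a regularization level $\lambda>0$. They know neither $\Sigma$ nor $P_\Sigma$, nor the positions of their nonzero entries. Every covariance with condition number at most $\kappa$ satisfies Assumption 3. The assumption is much weaker than that, however: already for $\kappa=1$, the condition number is unbounded, even on $2$-sparse vectors.

\begin{theorem}\label{thm:main}
For each $\kappa$ there are a constant $C=C(\kappa)$ and a polynomial-time algorithm with the following property. If Assumptions 1--3 hold and:
\begin{align}
m\ge Ck^2\log^2(2k)\log n,\qquad \lambda\ge C\,\frac{\sigma^2\log n}{m}, \label{eq:samples}
\end{align}
then with probability at least $1-1/n$ the algorithm returns $\hat x$ with:
\begin{align*}
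\|\hat x\|_0\le Ck,\qquad \|\hat x-x^*\|_\Sigma^2\le C\lambda k.
\end{align*}
\end{theorem}

The smallest admissible $\lambda$ gives error $O(\sigma^2k\log n/m)$. When $\sigma=0$, every $\lambda>0$ is admissible, so the same number of samples determines $x^*$ to any accuracy.

In the setting of Theorem \ref{thm:BT}, we can also compete with the global optimum of \eqref{eq:P} for a general penalty.

\begin{theorem}\label{thm:penalty}
For each $\epsilon_0\in(0,1)$ there are a constant $C=C(\epsilon_0)$ and a polynomial-time algorithm with the following property. Suppose Assumptions 1--2 and \eqref{eq:samples} hold, $\Sigma$ is submodular, and $x^*\ge0$. Let $g$ be monotone and submodular, given by an oracle, with $g(S)\ge\lambda|S|$ for all $S$ and $g(\supp x^*)\le\lambda k$. Then with probability at least $1-1/n$ the algorithm returns $\hat x\ge0$ with:
\begin{align*}
\ell(\hat x)\le\min_{x\ge0}\ell(x)+\epsilon_0\lambda k.
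\end{align*}
\end{theorem}

\begin{remark}
The algorithms are deterministic, and their running times are polynomial in the bit length of the input. Gaussian data must of course be rounded. The data enter the proofs only through the estimates of Section \ref{sec:prob}, which tolerate a change of constants. It therefore suffices to keep a number of bits logarithmic in $n$, $m$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\|x^*\|_2$ and $1/\lambda$. This is the only place where the condition number appears.
\end{remark}

\section{Finding a Surrogate Problem}

In this section, we replace $Q$ by a matrix for which regularized problems are tractable. The arguments here are deterministic and do not involve the responses.

\subsection{The Surrogate Loss}

We say that $\Gamma\succ0$ is an \emph{$(s,\epsilon)$-surrogate} for $Q$ if:
\begin{align}
|v^T(Q-\Gamma)d|\le\epsilon\left(1+\sqrt{\|v\|_0/s}\right)\|v\|_\Gamma\|d\|_\Gamma\quad\text{for all $v\in\R^n$ and all $s$-sparse $d$}. \label{eq:surrogate}
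\end{align}
In particular, $\|d\|_Q^2$ lies between $(1-2\epsilon)\|d\|_\Gamma^2$ and $(1+2\epsilon)\|d\|_\Gamma^2$ for every $s$-sparse $d$. For an integer $s\ge1$, let $\rho$ be the least integer with $4^\rho\ge8s$. Then $4^\rho<32s$ and $\rho=O(\log 2s)$.

\begin{theorem}\label{thm:surrogate}
Let $\epsilon\in(0,1/8]$ be rational, and let $\delta=c\,\epsilon^5/(\kappa s\rho)$ for a sufficiently small rational $c$. Let $Q\succeq0$ be rational, and suppose some $\Sigma\succ0$ satisfies Assumption 3 and:
\begin{align}
|x^T(Q-\Sigma)x|\le\delta\sqrt{\|x\|_0}\;x^T\Sigma x\quad\text{for all $128s$-sparse $x$}. \label{eq:restricted}
\end{align}
Then, without access to $\Sigma$, we can compute in polynomial time matrices $P,\Gamma$ and vectors $u_1,\dots,u_n$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\cmp(P)\succ0$ and $P\preceq\Gamma\preceq4\kappa P$;
\item $\Gamma$ is an $(s,\epsilon)$-surrogate for $Q$;
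\item $\|u_j\|_Q\le C\sqrt\kappa$ for all $j$, and every $x\in\R^n$ equals $\sum_j\alpha_ju_j$ for some $\alpha$ with $\|\alpha\|_1\le C\epsilon^{-2}\sqrt{\|x\|_0}\,\|x\|_\Gamma$.
\end{enumerate}
If $\Sigma$ is submodular, we can also require that $\Gamma=P$ and that this matrix is submodular.
\end{theorem}

Property (b) concerns exponentially many supports, so we cannot check it directly for a candidate pair $(P,\Gamma)$. Instead, we let the candidate supply a short list of sparse test vectors, from which every sparse vector can be built with small coefficients. If the candidate agrees with $Q$ on this list, then (b) follows. If it does not, the failing vector is sparse, so \eqref{eq:restricted} applies to it and gives a cutting plane. The list is provided by the next theorem.

\begin{theorem}\label{thm:frame}
Let $P$ be rational with $\cmp(P)\succ0$, and let $\theta\in(0,1/4]$ be rational. In polynomial time we can compute a diagonal matrix $W\ge0$ and vectors $a_{j,r}$, for $j\in[n]$ and $r\in[\rho]$, such that:
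\begin{enumerate}[label=(\alph*)]
\item $x^TWx\le4\theta\,x^TPx$ for all $s$-sparse $x$;
\item $\|a_{j,r}\|_0\le2\cdot4^r$ and $\|a_{j,r}\|_{P+W}\le12$;
\item every $x\in\R^n$ can be written as:
\begin{align*}
x=\sum_{j=1}^n\alpha_j\sum_{r=1}^\rho2^{-r}a_{j,r},\qquad\text{with}\qquad\|\alpha\|_1\le\frac{24}{\theta}\sqrt{\|x\|_0}\;\|x\|_{P+W}.
\end{align*}
\end{enumerate}
\end{theorem}

In the language of \cite{KKMR23}, these vectors form an $\ell_1$-representation. They resemble spectral graph wavelets \cite{HVG}. The essential additional features are that they are exactly sparse, and that a vector with about $4^r$ nonzero entries enters with weight only $2^{-r}$. This weight cancels the factor $\sqrt{\|x\|_0}$ in \eqref{eq:restricted}.

\subsection{Constructing the Frame}

We need three lemmas. The first describes a regularized solution of $Ru=e_j$. For graph Laplacians, it is the divisible sandpile \cite{LP}, or $\ell_1$-regularized PageRank \cite{FRSCM}.

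\begin{lemma}\label{lem:sandpile}
Let $R\succ0$ be diagonally dominant, and let $j\in[n]$ and $\eta>0$. Let $u=u(R,j,\eta)$ minimize $\frac12u^TRu-e_j^Tu+\eta\|u\|_1$, and let $\nu=e_j-Ru$. Then $\|\nu\|_\infty\le\eta$, and $\nu_i=\eta\sign(u_i)$ for $i\in\supp u$. Moreover:
\begin{align}
q^T|\nu|\le q_j\quad\text{for every $q\ge0$ with $\cmp(R)q\ge0$}. \label{eq:mass}
\end{align}
In particular, $\|u\|_0\le1/\eta$ and $\|\nu\|_2^2\le\eta$. If $R$ is submodular, then $u\ge0$.
\end{lemma}
\begin{proof}
The first two claims are the optimality conditions. They show that $\omega=\sign(\nu)$ satisfies $\omega\circ u=|u|$, so \eqref{eq:kato} gives:
\begin{align*}
|\nu|=\omega\circ(e_j-Ru)\le e_j-\cmp(R)|u|.
\end{align*}
Taking the inner product with $q$ proves \eqref{eq:mass}. The choice $q=\one$ gives $\|\nu\|_1\le1$, which implies both $\eta\|u\|_0\le1$ and $\|\nu\|_2^2\le\eta$. If $R$ is submodular, then $|u|$ costs no more than $u$, and the minimizer is unique.
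\end{proof}

The vector $u$ solves a convex quadratic program, so it is rational and computable in polynomial time.

We will apply this lemma to a square root of $P+W$. It is classical that square roots preserve M-matrices \cite{AS}. The following rational substitute has the corresponding property.

\begin{lemma}\label{lem:root}
Given a rational $P$ with $\cmp(P)\succ0$, we can compute in polynomial time a matrix $R\succ0$ such that:
\begin{align*}
\tfrac14\|x\|_P\le\|Rx\|_2\le3\|x\|_P\quad\text{for all }x,
\end{align*}
and such that $\cmp(R)q\ge0$ whenever $q\ge0$ and $\cmp(P)q\ge0$.
\end{lemma}
\begin{proof}
Choose $L$, polynomial in the input length, so that the spectrum of $P$ lies in $[4^{-L},4^L]$. Define:
\begin{align*}
\psi(z)=\sum_{l=-L}^L\frac{2^l}{z+4^l},\qquad R=\psi(P)^{-1}.
\end{align*}
With $t_l=2^l/\sqrt z$ we have $\sqrt z\,\psi(z)=\sum_l(t_l+t_l^{-1})^{-1}$. Two geometric series bound this sum by $4$. For $z\in[4^{-L},4^L]$ some $t_l$ lies in $[1,2)$, so the sum is at least $1/3$. This proves the norm bounds.

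Between consecutive poles, $\psi$ decreases strictly from $+\infty$ to $-\infty$. Its $2L$ zeros $-z_1,\dots,-z_{2L}$ are therefore negative and simple, and $1/\psi$ has a negative residue at each. Partial fractions then give:
\begin{align*}
\frac1{\psi(z)}=\frac1{\psi(0)}+\beta_0z+\sum_{i=1}^{2L}\beta_i\left(1-\frac{z_i}{z+z_i}\right),\qquad\beta_0,\dots,\beta_{2L}>0.
\end{align*}
Thus $R$ is a positive combination of $I$, $P$, and the matrices $I-K_i$, where $K_i=z_i(P+z_iI)^{-1}$. Since $(\cmp(P)+z_iI)q\ge z_iq$, inequality \eqref{eq:inverse} gives:
\begin{align*}
|K_i|q\le z_i(\cmp(P)+z_iI)^{-1}q\le q.
\end{align*}
Hence $\cmp(I-K_i)q\ge q-|K_i|q\ge0$, and the claim follows from the superadditivity of $\cmp$.
\end{proof}

To represent vectors exactly, we need the residual $\nu$ in Lemma \ref{lem:sandpile} to have $\ell_1$ norm bounded away from one. The next lemma arranges this by adding a diagonal matrix that sparse vectors barely notice. Informally, it gives a random walk a killing rate such that, from every starting point, the walk dies with probability of order $\theta$ before it spreads over many more than $s$ sites.

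\begin{lemma}\label{lem:killing}
Let $M\succ0$ be rational and submodular with $M\one>0$, and let $\theta\in(0,1/4]$ be rational. We can compute in polynomial time a vector $w\ge0$ such that $W=\diag(w)$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item $x^TWx\le4\theta\,x^TMx$ for all $s$-sparse $x$;
\item for each $j$ there is $q\in[0,1]^n$ with $(M+W)q\ge0$, $q_j=1-\theta/2$, and $\|\one-q\|_1\le2s\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y^j=u(M,j,\frac1{2s})$ and $z^j=u(M,j,\frac1{4s})$, which are nonnegative. We take $w$ to be any solution of the linear inequalities:
\begin{align}
w\ge0,\qquad w^Tz^j\ge\theta,\qquad w^Ty^j\le2\theta\qquad\text{for all }j\in[n]. \label{eq:LP}
\end{align}
For $w\ge0$ and $S\subseteq[n]$, let $p^S$ equal $(M_{SS})^{-1}w_S$ on $S$ and zero elsewhere. Then $p^S\ge0$ and $Mp^S\le w$, with equality on $S$. For $u=u(M,j,\eta)$ and its residual $\nu$, it follows that:
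\begin{align}
w^Tu\ge(p^S)^TMu=(p^S)^T(e_j-\nu)\ge p^S_j-\eta\|p^S\|_1, \label{eq:duality}
\end{align}
with equality throughout when $S=\supp u$.

We first show that \eqref{eq:LP} is feasible. We have $z^j_j>0$, since otherwise the $j$th entry of its residual would be at least one. Consider the continuous map defined by:
\begin{align*}
w_j\ \mapsto\ \frac1{z^j_j}\max\Big\{0,\ \theta-\sum_{i\ne j}z^j_iw_i\Big\},\qquad j\in[n].
\end{align*}
It sends the box $\prod_j[0,\theta/z^j_j]$ into itself, so by Brouwer's theorem it has a fixed point $w$. This point satisfies $w^Tz^j\ge\theta$, with equality whenever $w_j>0$.

Now fix $j$, and let $p=p^S$ for $S=\supp y^j$, so that $|S|\le2s$. The equality case of \eqref{eq:duality} gives $w^Ty^j\le\|p\|_\infty$. If $p\ne0$, let $p_i$ be its largest entry. Then $w_i=(Mp)_i\ge p_i(M\one)_i>0$, and therefore:
\begin{align*}
\theta=w^Tz^i\ge p_i-\frac{\|p\|_1}{4s}\ge\frac{p_i}2.
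\end{align*}
Hence $w^Ty^j\le2\theta$. So \eqref{eq:LP} is feasible, and linear programming finds a solution.

Let $w$ now be any solution. Applying \eqref{eq:duality} to each $y^j$ gives:
\begin{align}
\|p^S\|_\infty\le2\theta+\frac{\|p^S\|_1}{2s}\qquad\text{for all }S\subseteq[n]. \label{eq:sup}
\end{align}
If $|S|\le s$, this implies $\|p^S\|_\infty\le4\theta$. The entries of $p^S$ on $S$ are the row sums of the nonnegative matrix $(M_{SS})^{-1}W_{SS}$, so its eigenvalues are at most $4\theta$. This proves (a).

For (b), let $p=p^S$ with $S=\supp z^j$. The equality case of \eqref{eq:duality} gives $p_j-\|p\|_1/(4s)\ge\theta$. Thus $p_j\ge\theta$ and $\|p\|_1\le4sp_j$, and \eqref{eq:sup} gives $\|p\|_\infty\le4p_j$. Define:
\begin{align*}
q=\one-\frac{\theta}{2p_j}\,p.
\end{align*}
Then $q_j=1-\theta/2$ and $\|\one-q\|_1\le2s\theta$, and all entries of $q$ lie in $[1/2,1]$. Finally, $Mq\ge-w/2$ and $Wq\ge w/2$, so $(M+W)q\ge0$.
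\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frame}]
The claims are invariant under a positive rescaling of the coordinates. By \eqref{eq:inverse}, the vector $h=\cmp(P)^{-1}\one$ is positive. After replacing $P$ by $\diag(h)P\diag(h)$, we may therefore assume that $M=\cmp(P)$ satisfies $M\one>0$.

Take $W$ from Lemma \ref{lem:killing}. Claim (a) follows by applying part (a) of that lemma to $|x|$ and using \eqref{eq:kato}. Let $R$ be given by Lemma \ref{lem:root} for $P+W$. It is diagonally dominant, because $(M+W)\one\ge0$.

For $0\le r\le\rho$, let $u_{j,r}=u(R,j,4^{-r})$, with residual $\nu_{j,r}$. Note that $u_{j,0}=0$. Define:
\begin{align*}
a_{j,r}=2^r(u_{j,r}-u_{j,r-1}),\qquad\text{so that}\qquad\sum_{r=1}^\rho2^{-r}a_{j,r}=u_{j,\rho}.
\end{align*}
By Lemma \ref{lem:sandpile}, the vector $a_{j,r}$ is $2\cdot4^r$-sparse and $\|Ra_{j,r}\|_2=2^r\|\nu_{j,r-1}-\nu_{j,r}\|_2\le3$. With Lemma \ref{lem:root}, this proves (b).

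For (c), fix $j$ and take $q$ from Lemma \ref{lem:killing}(b). Then $\cmp(R)q\ge0$, so \eqref{eq:mass} applies and:
\begin{align*}
\|\nu_{j,\rho}\|_1=q^T|\nu_{j,\rho}|+(\one-q)^T|\nu_{j,\rho}|\le1-\frac\theta2+\frac{2s\theta}{8s}=1-\frac\theta4.
\end{align*}
Let $U$ and $N$ have columns $u_{j,\rho}$ and $\nu_{j,\rho}$. Then $RU=I-N$, and $N$ has operator norm at most $1-\theta/4$ on $\ell_1$. Every $x$ therefore equals $U\alpha$, where:
\begin{align*}
\alpha=(I-N)^{-1}Rx,\qquad\|\alpha\|_1\le\frac4\theta\|Rx\|_1.
\end{align*}

It remains to bound the $\ell_1$ norm of $y=Rx$. Let $S=\supp x$, and let $\omega$ equal $\sign(x)$ on $S$ and $-\sign(y)$ elsewhere. By \eqref{eq:kato}, we have $\omega^Ty\ge\one^T\cmp(R)|x|\ge0$. Hence $\|y_{S^c}\|_1\le\|y_S\|_1$, and:
\begin{equation*}
\|Rx\|_1\le2\sqrt{|S|}\,\|Rx\|_2\le6\sqrt{\|x\|_0}\,\|x\|_{P+W}.\qedhere
\end{equation*}
\end{proof}

\subsection{Finding the Surrogate in Polynomial Time}

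We use the ellipsoid method in the following form \cite[Chapter 3]{GLS}. Suppose an unknown ball $\mathcal{B}$ has radius at least $2^{-b_0}$ and lies within distance $2^{b_0}$ of the origin. Suppose also that a polynomial-time procedure either accepts a given rational point or separates it from $\mathcal{B}$ by a hyperplane. Then an accepted point can be found in time polynomial in $b_0$, the dimension, and the input length. The accepted point need not lie in $\mathcal{B}$.

\begin{proof}[Proof of Theorem \ref{thm:surrogate}]
We search over pairs $(P,\Gamma)$ of symmetric matrices. Given a pair, we first check that $\cmp(P)\succ0$ and $P\preceq\Gamma\preceq4\kappa P$. We then apply Theorem \ref{thm:frame} to $P$ with $\theta=\epsilon^2/4$, and we accept if:
\begin{align}
|v^T(Q-\Gamma)v|\le8\delta\,2^{\max(r,r')}\,v^T\Gamma v\qquad\text{for all }v=a_{j,r}\pm a_{j',r'}. \label{eq:test}
\end{align}

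\emph{A ball of pairs passes every possible test.} Since $\delta\sqrt{128s}\le1/2$, condition \eqref{eq:restricted} bounds the entries of $\Sigma$ and $P_\Sigma$ by $2\max_iQ_{ii}$. It also shows that the principal submatrices of $Q$ of order at most $128s$ are positive definite. They are rational, so their eigenvalues have a positive lower bound of polynomial bit length. We can therefore fix $\gamma\in(0,1)$ of polynomial bit length with:
\begin{align*}
3n\gamma\|v\|_2^2\le\delta\,v^T\Sigma v\qquad\text{for all $128s$-sparse $v$}.
\end{align*}
Let $E=2nI-\one\one^T$, which is submodular with eigenvalues $n$ and $2n$. Let $\mathcal{B}$ be the Frobenius ball of radius $\gamma/(8\kappa)$ around $\big(\frac12(P_\Sigma+\gamma E),\ \Sigma+\gamma E\big)$. At its center, the smallest eigenvalues of $\cmp(P)$, $\Gamma-P$ and $4\kappa P-\Gamma$ are at least $\gamma$, so all three stay positive on $\mathcal{B}$. Moreover, $\|\Gamma-\Sigma\|\le3n\gamma$ on $\mathcal{B}$, and so for every $128s$-sparse $v$:
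\begin{align*}
|v^T(Q-\Gamma)v|\le2\delta\sqrt{\|v\|_0}\,v^T\Sigma v\le4\delta\sqrt{\|v\|_0}\,v^T\Gamma v.
\end{align*}
Each vector in \eqref{eq:test} has at most $4\cdot4^{\max(r,r')}\le128s$ nonzero entries. Thus every pair in $\mathcal{B}$ satisfies \eqref{eq:test}, regardless of which candidate produced the test vectors.

\emph{A rejected pair is separated from the ball.} For fixed $v$, condition \eqref{eq:test} is a pair of linear inequalities in $\Gamma$. A failure of $P\preceq\Gamma\preceq4\kappa P$ gives a linear inequality in the usual way. If $\cmp(P)\not\succ0$, then by \eqref{eq:kato} we can find a nonzero $y\ge0$ with $y^T\cmp(P)y\le0$. The linear function:
\begin{align*}
P'\ \mapsto\ \sum_iP'_{ii}y_i^2-\sum_{i\ne j}\sign(P_{ij})P'_{ij}y_iy_j
\end{align*}
is then nonpositive at $P$, and it is at least $y^T\cmp(P')y>0$ on $\mathcal{B}$. The ellipsoid method therefore finds an accepted pair.

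\emph{An accepted pair gives a surrogate.} We have $\|a_{j,r}\|_\Gamma^2\le4\kappa\cdot12^2$. Polarizing \eqref{eq:test} gives:
\begin{align*}
|a_{j,r}^T(Q-\Gamma)a_{j',r'}|\le C\kappa\delta\,2^{\max(r,r')}.
\end{align*}
Expand two vectors $v$ and $d$ by Theorem \ref{thm:frame}(c). Since $\sum_{r,r'\le\rho}2^{-r-r'}2^{\max(r,r')}\le2\rho$, we obtain:
\begin{align*}
|v^T(Q-\Gamma)d|\le C\kappa\delta\rho\,\theta^{-2}\sqrt{\|v\|_0\|d\|_0}\;\|v\|_{P+W}\|d\|_{P+W}.
\end{align*}
For $s$-sparse $d$, the choice of $\delta$ makes the coefficient at most $\epsilon\sqrt{\|v\|_0/s}$. In addition, Theorem \ref{thm:frame}(a) gives:
\begin{align*}
|v^TWd|\le\|v\|_W\|d\|_W\le\epsilon\|v\|_{P+W}\|d\|_{P+W}.
\end{align*}
We return the pair $(P+W,\Gamma+W)$, which therefore satisfies (a) and (b), and the vectors $u_j=\sum_r2^{-r}a_{j,r}$. The test with $v=2a_{j,r}$ gives $\|a_{j,r}\|_Q\le C\sqrt\kappa$, so (c) follows from Theorem \ref{thm:frame}(c).

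If $\Sigma$ is submodular, we search over $P$ alone, set $\Gamma=P$, and add the linear constraints $P_{ij}\le0$ for $i\ne j$. The same argument applies with the ball of radius $\gamma/8$ around $\Sigma+\gamma E$.
\end{proof}

\begin{remark}
The last step of the proof does not use $\Sigma$. Whenever a pair is accepted, the conclusions hold for the given $Q$, whether or not our assumptions do. The test is thus an efficiently checkable certificate.
\end{remark}

\section{Model Selection with the Surrogate}

Let $f(x)=\frac1m\|Ax-b\|_2^2$ and $\zeta=A^T\xi/m$. Given a current estimate $y$, we keep the value and gradient of $f$ at $y$ but replace $Q$ by $\Gamma$:
\begin{align}
f_y(x)=f(x)+(x-y)^T(\Gamma-Q)(x-y). \label{eq:model}
\end{align}
We repeatedly minimize $f_y$ plus a penalty whose weight is halved at each step. This is iterative hard thresholding \cite{BD} with a decreasing threshold, except that each thresholding step is now a submodular minimization problem.

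\subsection{Solving the Surrogate Problems}

For submodular $\Gamma$ and nonnegative variables, each step is solved by Theorem \ref{thm:BT}. In general we use the lift \eqref{eq:lift} and lose a constant factor in the penalty. We defer the proof to Appendix \ref{apdx:prox}.

\begin{lemma}\label{lem:prox}
Let $\cmp(P)\succ0$ and $P\preceq\Gamma\preceq\kappa P$. Let $\phi(x)=x^T\Gamma x+r^Tx$ and $\mu>0$. In time polynomial in $\kappa$ and the input length, we can find $x'$ with:
\begin{align*}
\phi(x')+\mu\|x'\|_0\le\phi(x)+\mu\left(8\kappa^2\|x\|_0+1\right)\qquad\text{for all }x\in\R^n.
\end{align*}
\end{lemma}

The next lemma shows that such steps make progress and keep the iterates sparse.

\begin{lemma}\label{lem:iteration}
Let $K\ge k$ be an integer, and let $\Gamma$ be a $(12K,\epsilon)$-surrogate for $Q$ with $\epsilon\le1/8$. Suppose that $\lambda\ge32\tau^2$, where:
\begin{align}
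|\zeta^Tv|\le\tau\sqrt{\|v\|_0}\,\|v\|_\Gamma\qquad\text{for all }v\in\R^n. \label{eq:noise}
\end{align}
Let $T\ge0$ be the least integer with $2^T\lambda\ge f(0)$. Start from $y=0$, and for $\mu=2^T\lambda,\dots,2\lambda,\lambda$ replace $y$ by any $x'$ satisfying:
\begin{align}
f_y(x')+\mu\|x'\|_0\le f_y(x^*)+\mu K. \label{eq:step}
\end{align}
Then at every step:
\begin{align}
\|y-x^*\|_\Gamma^2\le12\mu K,\qquad\|y-x^*\|_0\le6K,\qquad\|x'-x^*\|_\Gamma^2+\mu\|x'-x^*\|_0\le6\mu K. \label{eq:invariant}
\end{align}
\end{lemma}
\begin{proof}
We have $\|x^*\|_Q^2=b^TAx^*/m-\zeta^Tx^*\le\sqrt{f(0)}\,\|x^*\|_Q+\tau\sqrt k\,\|x^*\|_\Gamma$, and $\|x^*\|_\Gamma^2\le\frac43\|x^*\|_Q^2$. These give $\|x^*\|_\Gamma^2\le3f(0)+4\tau^2k$, so the first two inequalities in \eqref{eq:invariant} hold at the first step. The third inequality implies the first two at the next step. It therefore suffices to derive the third from the first two.

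Write $d=y-x^*$ and $v=x'-x^*$. Expanding \eqref{eq:model} gives:
\begin{align*}
f_y(x')-f_y(x^*)=\|v\|_\Gamma^2-2\zeta^Tv+2v^T(Q-\Gamma)d.
\end{align*}
We combine this identity with \eqref{eq:step}, \eqref{eq:surrogate}, \eqref{eq:noise} and $\|v\|_0\le\|x'\|_0+K$:
\begin{align*}
\|v\|_\Gamma^2+\mu\|v\|_0&\le2\mu K+2\|v\|_\Gamma\left[\epsilon\|d\|_\Gamma+\left(\tau+\frac{\epsilon\|d\|_\Gamma}{\sqrt{12K}}\right)\sqrt{\|v\|_0}\right]\\
&\le2\mu K+\tfrac12\|v\|_\Gamma^2+4\epsilon^2\|d\|_\Gamma^2+8\left(\tau^2+\frac{\epsilon^2\|d\|_\Gamma^2}{12K}\right)\|v\|_0\\
&\le3\mu K+\tfrac12\|v\|_\Gamma^2+\tfrac12\mu\|v\|_0.
\end{align*}
The last line uses $\|d\|_\Gamma^2\le12\mu K$, $\epsilon\le1/8$ and $\tau^2\le\mu/32$. Rearranging proves the claim.
\end{proof}

\subsection{Guarantees}\label{sec:prob}

We need three standard Gaussian estimates. With a suitable $C$, each holds with probability at least $1-1/(3n)$.

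The singular values of an $m\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ \cite{DS}. We apply this to the whitened columns of $A$ on each of the at most $n^j$ supports of size $j$, and obtain:
\begin{align}
\big|\|x\|_Q-\|x\|_\Sigma\big|\le C\sqrt{\frac{\|x\|_0\log n}m}\;\|x\|_\Sigma\qquad\text{for all }x. \label{eq:rip}
\end{align}
The same union bound, applied to the projection of $\xi$ onto the span of each set of columns, gives:
\begin{align}
|\zeta^Tv|\le C\sigma\sqrt{\frac{\|v\|_0\log n}m}\;\|v\|_Q\qquad\text{for all }v. \label{eq:noiseQ}
\end{align}
Finally, the vectors $u_j$ of Theorem \ref{thm:surrogate} depend only on $A$. Given $A$, each $\zeta^Tu_j$ is Gaussian with variance at most $\sigma^2\|u_j\|_Q^2/m$. A union bound over $j$ and Theorem \ref{thm:surrogate}(c) then give \eqref{eq:noise} with:
\begin{align}
\tau=C\epsilon^{-2}\sigma\sqrt{\frac{\kappa\log n}m}. \label{eq:tau}
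\end{align}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $K=8(4\kappa)^2k+1$, $s=12K$ and $\epsilon=1/8$. By \eqref{eq:rip}, condition \eqref{eq:restricted} holds once $m\ge C\delta^{-2}\log n$, which \eqref{eq:samples} guarantees. Theorem \ref{thm:surrogate} then provides $P$ and $\Gamma$. By \eqref{eq:samples} and \eqref{eq:tau}, we have $\lambda\ge32\tau^2$.

Lemma \ref{lem:prox}, applied with $4\kappa$ in place of $\kappa$, implements the step \eqref{eq:step}. By Lemma \ref{lem:iteration}, the last iterate $\hat x$ satisfies $\|\hat x-x^*\|_0\le6K$ and $\|\hat x-x^*\|_\Gamma^2\le6\lambda K$. On $s$-sparse vectors, \eqref{eq:restricted} and \eqref{eq:surrogate} give $\|\cdot\|_\Sigma^2\le2\|\cdot\|_Q^2\le3\|\cdot\|_\Gamma^2$. Hence $\|\hat x-x^*\|_\Sigma^2\le18\lambda K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:penalty}]
Set $\kappa=1$, $K=k$, $s=12k$, and choose a rational $\epsilon\le\epsilon_0/144$. As above, Theorem \ref{thm:surrogate} provides a surrogate $\Gamma$, which is now submodular, and $\lambda\ge32\tau^2$. At each step we minimize $f_y(x)+(\mu/\lambda)g(\supp x)$ over $x\ge0$ by Theorem \ref{thm:BT}. Comparing the minimizer with $x^*$ proves \eqref{eq:step}. Let $y$ and $\hat x$ be the input and output of the last step, where $\mu=\lambda$.

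Let $x^\circ$ minimize $\ell$ over $\R^n_{\ge0}$, and let $v=x^\circ-x^*$. From $\ell(x^\circ)\le\ell(x^*)$, \eqref{eq:noiseQ} and \eqref{eq:samples}, we obtain:
\begin{align*}
\|v\|_Q^2+\lambda\|v\|_0\le2\lambda k+2\zeta^Tv\le2\lambda k+\tfrac12\|v\|_Q^2+\tfrac12\lambda\|v\|_0.
\end{align*}
Hence $\|v\|_0\le4k$ and $\|v\|_\Gamma^2\le\frac43\|v\|_Q^2\le6\lambda k$. Together with \eqref{eq:invariant}, this shows that $\hat x-y$ and $x^\circ-y$ are $s$-sparse, with squared $\Gamma$-norms at most $36\lambda k$. By \eqref{eq:model} and \eqref{eq:surrogate}, $f$ and $f_y$ differ by at most $72\epsilon\lambda k$ at both $\hat x$ and $x^\circ$. Since $\hat x$ minimizes $f_y(x)+g(\supp x)$, we conclude that $\ell(\hat x)\le\ell(x^\circ)+144\epsilon\lambda k$.
\end{proof}

\section{Limits of the Approach}\label{sec:limits}

Our results use about $k^2$ samples where exhaustive search needs about $k$, and they give near-optimal solutions where Theorem \ref{thm:BT} gives exact ones. In this section we examine both losses.

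\subsection{The Number of Samples}

The extra samples are needed only because $\Sigma$ is unknown.

\begin{proposition}\label{prop:known}
Suppose the algorithm is also given $\Sigma$ and $P_\Sigma$, with $\cmp(P_\Sigma)\succ0$. Then Theorem \ref{thm:main} holds for $m\ge C(\kappa)\,k\log n$.
\end{proposition}
\begin{proof}
We take $\Gamma=\Sigma$, with $K$, $s$ and $\epsilon=1/8$ as before, and verify the hypotheses of Lemma \ref{lem:iteration}. Let $\Delta=C\sqrt{s\log n/m}$ be the error in \eqref{eq:rip} at sparsity $s$, which we may take to be a small constant. If $\|v\|_0\le48^2s$, then \eqref{eq:surrogate} follows by polarizing \eqref{eq:rip} on the joint support of $v$ and $d$. Otherwise:
\begin{align*}
|v^T(Q-\Sigma)d|\le\|v\|_Q\|d\|_Q+\|v\|_\Sigma\|d\|_\Sigma\le\left(3+2\Delta\sqrt{\|v\|_0/s}\right)\|v\|_\Sigma\|d\|_\Sigma,
\end{align*}
which gives \eqref{eq:surrogate} when $\Delta\le1/32$. Given $\xi$, the vector $\zeta$ has law $\mathcal{N}(0,\|\xi\|_2^2\Sigma/m^2)$. A chi-squared bound on $\|\xi\|_2$ and a union bound over supports then give \eqref{eq:noise} with $\tau=C\sigma\sqrt{\log n/m}$, except with probability $1/(3n)$.
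\end{proof}

For unknown $\Sigma$, the hard instances of \cite{KKMR24,BDT} lie in our class. They come from the problem of distinguishing $\mathcal{N}(0,I)$ from $\mathcal{N}(0,I-\beta ww^T)$, where $w$ is an unknown $k$-sparse unit vector and $\beta<1$ is close to one. The second covariance is liftable, as are its principal submatrices, because:
\begin{align*}
\cmp(I-\beta ww^T)=I-\beta|w||w|^T\succ0.
\end{align*}
Under this law, each coordinate is a $k$-sparse linear function of the others plus independent noise. If $\beta\ge k/(k+1)$, then the noise variance is at most $1/2$ for the coordinate with the largest $|w_i|$. Under $\mathcal{N}(0,I)$, no coordinate can be predicted with mean squared error below $1$. A regression algorithm with error $1/10$ therefore distinguishes the two laws, using $O(\log n)$ further samples for validation.

Those papers prove that low-degree polynomials need about $k^2$ samples for this test. Under their conjecture that the same holds for all polynomial-time algorithms, the exponent $2$ in Theorem \ref{thm:main} cannot be lowered, even for $\kappa=1$. This conclusion is conditional, and we do not know whether the factor $\log^2k$ is necessary.

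\subsection{Exact Solutions}

For binary variables, one positive entry is harmless: we fix one of its two variables and solve two submodular problems. For mixed problems, one entry already crosses the boundary of tractability.

\begin{theorem}\label{thm:hard}
Fix $\delta_0\in(0,1)$. Minimizing $x^TQx+r^Tx+\lambda\|x\|_0$ over $\R^n_{\ge0}$ is NP-hard, even if $Q$ has exactly one positive entry above its diagonal and every row of $|Q-I|$ sums to at most $\delta_0$.
\end{theorem}

The matrices in this theorem are liftable and nearly isometric. The proof is in Appendix \ref{apdx:hard}.

\section{Examples}\label{sec:examples}

\subsection{Balances on an Unknown Network}

Let $B$ have full row rank and at most two nonzero entries per column, and let the features be $BZ$ with $Z\sim\mathcal{N}(0,\Sigma_0)$. For instance, the features may be the net balances at the nodes of a network with random edge flows. The matrix $BB^T$ is a sum of liftable rank-one matrices. Assumption 3 therefore holds whenever $\Sigma_0$ has condition number at most $\kappa$, whatever the topology, signs and scales in $B$. Differences of a well-conditioned time series are the special case of a path.

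\subsection{Nested Near-Dependencies}

Divide the features into $n/k$ unknown groups of size $k\ge2$, and give each group the covariance $I-(1-\gamma)\one\one^T/k$ for a small $\gamma>0$. This matrix is submodular. Its condition number on $k$-sparse vectors is $1/\gamma$, and it has $n/k$ outlying eigenvalues.

Rescaling does not help. A positive diagonal $D$ with $x^TDx\le x^T\Sigma x$ on $k$-sparse vectors has entries at most $\gamma k$. A bound $\Sigma\preceq\alpha D+L$, as required in \cite{KKMR24}, then forces $\alpha\ge1/(\gamma k)$ or $\operatorname{rank}L\ge n-n/k$.

We may now add any weighted graph Laplacian, joining the groups into larger groups on further scales. The sum remains submodular. Once the graph is connected, the precision matrix has no zero entries, so the treewidth condition of \cite{KKMR21} fails as well. Theorem \ref{thm:main} applies throughout with $\kappa=1$.

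\section{Conclusions}

We showed that submodularity can replace conditioning assumptions in high-dimensional model selection, even though the empirical loss is neither submodular nor strictly convex. A sparse multiscale frame lets us test a candidate loss against the data, and the ellipsoid method turns this test into a certified surrogate. Submodular minimization with the surrogate then attains the rate of best subset selection, at a sample size that matches the conjectured computational threshold up to logarithmic factors.

The algorithms are polynomial but are not designed to be practical, and we have not implemented them. It would be useful to replace the ellipsoid method by a faster search, and to extend the construction to convex submodular losses that are not quadratic.

\appendix

\section{Signed Variables and the Lifted Step}\label{apdx:prox}

We first recall, following \cite{HGP}, how to minimize $\varphi(v)+\beta\|v\|_0$ over $\R^N$, where $\varphi$ is a strictly convex submodular quadratic and $\beta>0$. For $S,T\subseteq[N]$, define:
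\begin{align*}
H(S,T)=\min\{\varphi(v):\ v_i\le0\text{ for }i\notin S,\ \ v_i\ge0\text{ for }i\notin T\}.
\end{align*}
Suppose $v$ and $v'$ are feasible for $(S,T)$ and $(S',T')$. Then their maximum is feasible for $(S\cup S',T\cap T')$, and their minimum is feasible for $(S\cap S',T\cup T')$. Hence $H(S,T)+\beta(|S|+|T|)$ is a submodular function of $(S,T^c)$. Its minimum equals that of $\varphi+\beta\|\cdot\|_0$, and each of its values is given by a convex quadratic program. The problem can therefore be solved exactly in polynomial time \cite{GLS}.

\begin{proof}[Proof of Lemma \ref{lem:prox}]
For $y=(z,w)\in\R^{2n}$, define $x$ and $\bar x$ as in \eqref{eq:lift}, and let $\|y\|^2$ denote that quadratic form. Define:
\begin{align*}
\tilde\phi(y)=\phi(x)+\bar x^T\cmp(P)\bar x,\qquad G(y)=(2\kappa-1)\mu\|y\|_0,\qquad\eta=\frac{\mu}{2\kappa-1}.
\end{align*}
The quadratic part of $\tilde\phi$ lies between $\|\cdot\|^2$ and $\kappa\|\cdot\|^2$. Moving from $y$ to $v$ therefore changes $\tilde\phi+G$ by at most:
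\begin{align*}
\Delta_y(v)=\nabla\tilde\phi(y)^T(v-y)+\kappa\|v-y\|^2+G(v)-G(y),
\end{align*}
and we can minimize $\Delta_y$ exactly by the method above.

Start at the minimizer of $\tilde\phi$. While $\min_v\Delta_y(v)<-\eta$, move to a minimizing $v$ and then reoptimize $\tilde\phi$ on its support, which keeps the bit length polynomial. The total decrease of $\tilde\phi+G$ is at most the initial value of $G$, so there are at most $2n(2\kappa-1)^2$ moves.

Let $y$ be the final point, and let $y^\circ=(x^\circ,-x^\circ)$ for an arbitrary $x^\circ\in\R^n$. Write $D=\|y^\circ-y\|^2$ and $\Lambda=\nabla\tilde\phi(y)^T(y^\circ-y)$. We apply $\Delta_y(v)\ge-\eta$ at $v=y^\circ$, and at $v=y+(y^\circ-y)/(2\kappa)$, where $G(v)\le G(y)+G(y^\circ)$. This gives:
\begin{align*}
\Lambda+\kappa D\ge G(y)-G(y^\circ)-\eta,\qquad\Lambda+D/2\ge-2\kappa\,(G(y^\circ)+\eta).
\end{align*}
Adding $2(\kappa-1)$ times the second inequality to the first, and using $\tilde\phi(y^\circ)-\tilde\phi(y)\ge\Lambda+D$, we find:
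\begin{align*}
(2\kappa-1)\big(\tilde\phi(y^\circ)-\tilde\phi(y)\big)\ge G(y)-(2\kappa-1)^2(G(y^\circ)+\eta).
\end{align*}
Equivalently, $\tilde\phi(y)+\mu\|y\|_0\le\phi(x^\circ)+2(2\kappa-1)^2\mu\|x^\circ\|_0+\mu$. The point $x'=(z-w)/2$ has $\phi(x')\le\tilde\phi(y)$ and $\|x'\|_0\le\|y\|_0$, which proves the lemma.
\end{proof}

\section{One Positive Entry}\label{apdx:hard}

We lift a maximum cut problem to a submodular one, and we use the single positive entry to force the two copies of the variables to be consistent. The geometric weights are in the spirit of \cite{PV}.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Fix a rational $\delta\in(0,\delta_0/3]$, and take a graph on $[n]$ with arbitrarily oriented edge set $E$. Choose an integer $\beta\ge2$, polynomial in $n$, with $(\beta/(\beta-1))^2\le1+\delta/2$ and $\delta\beta^2>|E|$. Let $a_i=\beta^i$, and for $z,w\in\{-1,1\}^n$ define:
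\begin{align*}
F(z,w)=(1+\delta)\sum_ia_i^2(z_i+w_i)^2-\big(a^T(z+w)\big)^2-\sum_{(i,j)\in E}z_iw_j.
\end{align*}
If $w=-z$, then $F$ equals $|E|$ minus twice the size of the cut defined by $z$. Otherwise, let $i$ be the largest index with $z_i=w_i$. The first two terms then total at least $4a_i^2(1+\delta-(\beta/(\beta-1))^2)>2|E|$, so $F>|E|$. The minimum of $F$ is thus an integer that determines the size of a maximum cut.

Introduce $t\in\R^2$, and define:
\begin{align*}
\Phi(z,w,t)=t^TJt-2t_1a^Tz-2t_2a^Tw-2(1+\delta)\sum_{i\ne j}a_ia_jz_iw_j-\sum_{(i,j)\in E}z_iw_j,\qquad J=\begin{bmatrix}1&-\delta\\-\delta&1\end{bmatrix}^{-1}.
\end{align*}
The only cross term of $\Phi$ with a positive coefficient is $t_1t_2$. Substitute $(z,w)=2y-\one$ and complete the square:
\begin{align*}
\Phi=\|t-t^*(y)\|_J^2+\Psi(y),
\end{align*}
where $t^*$ is affine and $\Psi$ is quadratic. The minimum over $t$ of the first three terms of $\Phi$ is $-(a^Tz)^2-(a^Tw)^2+2\delta(a^Tz)(a^Tw)$. Expanding then shows that $\Psi=F-2(1+\delta)\|a\|_2^2$ for $y\in\{0,1\}^{2n}$.

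Choose $L\ge1$ of polynomial bit length that bounds the sum of the absolute coefficients of $\Phi$ in $(y,t)$. Take it large enough that, for all $\bar y\in\{0,1\}^{2n}$ and all $y$, with $d=\|y-\bar y\|_2$:
\begin{align*}
|\Psi(y)-\Psi(\bar y)|\le L(d+d^2),\qquad\|t^*(y)\|_2\le L(1+d).
\end{align*}
Let $N=\lceil10L/\delta\rceil$ and $\lambda=N^2$. Over $y\ge0$ and $t'=t+\lambda\one\ge0$, consider the objective:
\begin{align*}
\ell(y,t')=\lambda\|y-\one\|_2^2+\Phi+\lambda\big(\|y\|_0+\|t'\|_0\big).
\end{align*}
In the variables $(Ny,t')$, its matrix is $\diag(I,J)$ plus a matrix whose absolute row sums are at most $L/N\le\delta$. The rows of $|J-I|$ sum to $\delta/(1-\delta)\le2\delta$. So the instance has the required form.

For a feasible point, let $\bar y$ be the indicator vector of $\supp y$. Then $\|y-\one\|_2^2+\|y\|_0=2n+d^2$. We also have:
\begin{align*}
\lambda\|t'\|_0+\|t-t^*(y)\|_J^2\ge2\lambda-L^2d^2.
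\end{align*}
This is clear if $\|t'\|_0=2$. Otherwise $\|t\|_2\ge\lambda$, and since $J\succeq I/2$, the second term alone is at least $\lambda^2/4-L^2(1+d^2)$, which suffices because $\lambda\ge100L^2$. Therefore:
\begin{align*}
\ell(y,t')\ge(2n+2)\lambda+\Psi(\bar y)+(\lambda-L-L^2)d^2-Ld\ge(2n+2)\lambda+\Psi(\bar y)-\frac1{200}.
\end{align*}
Conversely, $y=\bar y$ and $t=t^*(\bar y)$ give a feasible point of value $(2n+2)\lambda+\Psi(\bar y)$. The minimum of $\ell$ thus determines the minimum of $F$ to within $1/200$, and hence the size of a maximum cut.
\end{proof}

\end{document}
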